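\documentclass[12pt,a4paper,oneside]{book}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Rn{\mathbb{R}^n}
\def\ns{\mathcal{N}_{\Phi}(\Omega)}
\def\nr{\mathcal{N}_{\Phi}(\mathbb{R}^n)}
\def\lw{\ell_2^w(X)}
\def\LO{L_2(\Omega)}
\def\F{\mathcal{F}}
\def\E{\mathbb{E}}
\def\im{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}{Definition}[chapter]
\newtheorem{remark}{Remark}[chapter]
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill\qedsymbol\medskip}

\begin{document}

\begin{center}
{\LARGE One cubature rule for the weighted SVD bases\\[2mm] of all radial kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Let $\Omega\subset\Rn$, $n\geqslant2$, be a bounded $\mathcal C^2$ domain, a polytope, or a bounded planar domain which is convex or piecewise $\mathcal C^2$ without cusps. For each $k\geqslant 2$ and each fixed $\eta\in(0,1/2]$ we construct, by random sampling, one positive cubature rule with $O(k\log^{a}k)$ nodes, $a=a(\Omega)$, which serves all continuous radial positive definite kernels on $\Rn$ at the same time. If a kernel has Mercer eigenvalues $\lambda_j$ and $\tau_k=\frac1k\sum_{j>k}\lambda_j$, the rule gives each $\lambda_j$ with error at most $\eta(\lambda_j+\tau_k)$. The first $M$ weighted SVD basis functions approximate the unit ball of the native space with squared $L_2$ error at most $(1+O(\eta))\lambda_{M+1}+O(\eta)\tau_k$. A logarithmic factor in the number of nodes is unavoidable: on the ball the least such number lies between $c\,k\log k$ and $C\,k\log^7k$.
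\end{quote}

\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{\numberline{}Introduction}

To recover a function on a set $\Omega\subset\Rn$ with Radial Basis Functions one has to choose the data sites, the kernel and the shape parameter. The sites usually come first, and the other two are tuned on the data. One would therefore like to have sites which are good for whatever kernel is selected later.

The quality that can be hoped for is set by the eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\dots$ of the integral operator of the kernel $\Phi$. No space of dimension $M$ approximates the unit ball of the native space $\ns$ with squared $L_2$ error below $\lambda_{M+1}$, and the first $M$ eigenfunctions attain this value \cite{SaSch}. Building on \cite{PaSch}, Santin \cite{Santin} introduced a computable substitute for the eigenfunctions, the \textit{weighted SVD basis}, obtained by discretizing the operator with a positive cubature rule (see also \cite{DMS}). His experiments use the same Gaussian rules for different kernels and shape parameters. His error bound contains the error of the discretization, and he leaves open how this depends on the rule, the kernel, the shape parameter and the domain.

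If the sites may depend on the kernel, much is known. Put
\begin{equation*}
\tau_k=\tau_k(\Phi)=\frac1k\sum_{j>k}\lambda_j .
\end{equation*}
Dolbeault, Krieg and Ullrich \cite{DKU} proved that $O(k)$ suitable sites give a squared interpolation error at most $\tau_k$, and that this is sharp in general; a constructive version is in \cite{CDKU}. Less is known about sites that ignore the kernel. On an interval, Avron et al.\ \cite{Avron} found one sampling density which works with high probability, up to logarithmic oversampling, for each \emph{fixed} translation invariant kernel. Meyer and Musco \cite{MM} treat $Q$ kernels at once at a cost proportional to $\log Q$, and parametric families by means of nets. For $k$-term exponential sums, which correspond to kernels of rank $k$, the simultaneous estimate in \cite{CCSW} uses more than $k^2$ samples.
\\\\
We prove that a single rule works for \emph{every} radial kernel. Let $n\geqslant2$ and let $\Omega$ be a bounded $\mathcal C^2$ domain, a polytope, a planar convex body, a planar piecewise $\mathcal C^2$ domain without cusps, or a finite union of these. Theorem \ref{th:main} gives a positive rule with $O(\eta^{-2}k\log^a(k/\eta))$ nodes such that
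\begin{equation*}
\Big|\sum_i w_if(x_i)^2-\int_\Omega f^2\Big|\leqslant\eta\Big(\int_\Omega f^2+\tau_k(\Phi)\,\|f\|_\Phi^2\Big)
\end{equation*}
for all continuous radial positive definite kernels $\Phi$ on $\Rn$ and all $f\in\ns$. The kernel may be rough or analytic, flat or peaked, oscillating or compactly supported, and no constant depends on it.

It follows that the bound of \cite{DKU} is attained by one set of sites for all these kernels, at the price of a power of $\log k$. The truncated weighted SVD basis is optimal up to a factor $1+O(\eta)$ whenever $\lambda_{M+1}\geqslant\tau_k$, and the kernel can be selected after sampling with a guaranteed error. We also show that some logarithm has to be paid: on the ball at least $c\,k\log k$ sites are needed. On the disk, polar Gaussian product rules need at least $c\,k^{3/2}/\log k$ nodes, and for $n=1$ no finite rule works.
\\\\
The proof writes each native function, locally, as a sum of matrix coefficients of unitary representations of the group of rigid motions, with a norm that depends on the kernel only through $k$. Translations alone are enough in the interior. Near a curved boundary the rotations give the required bound, and they lead to random sums of non-commuting operators.

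Several ingredients have earlier sources. Averaging over shifts to find a small reproducing filter is used for exponential sums in \cite{CP,HJNO}; see \cite[Section 2]{Ost}. The reduction from a kernel to short exponential sums by column selection is from \cite{Avron}, and we carry it out with the volume sampling of \cite{DRVW}. The passage from Rademacher averages to sums of squares follows \cite{RV,SST}, and was applied to matrix coefficients in \cite{Liu}. The need for samples near the boundary was observed for Helmholtz solutions in \cite{CCD}.
\\\\
The paper is organized as follows. Chapter \ref{ch:rbf} fixes the notation and states the results that we quote. Chapter \ref{ch:domains} describes the admissible domains. The rule is constructed in Chapter \ref{ch:rule} and applied to the weighted SVD basis in Chapter \ref{ch:approx}. Chapter \ref{ch:lower} contains the lower bounds, and the last chapter lists what remains open.

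\chapter{Radial kernels and weighted SVD bases}\label{ch:rbf}
This chapter collects known facts; for native spaces we refer to \cite{Wend}.

Throughout, $n\geqslant2$ and $\Omega\subset\Rn$ is compact and is the closure of its nonempty interior. The letters $C,c$ denote positive constants that depend only on $\Omega$. We write $|x|$ for the euclidean norm, $|E|$ for the Lebesgue measure, $B(x,r)$ for the closed ball and $d\theta$ for the normalized measure on the sphere $S^{n-1}$. The symbols $\epsilon_1,\epsilon_2,\dots$ denote independent uniform random signs.

\section{Native Space}
\begin{defin}
A radial kernel is a continuous function $\Phi(x,y)=\phi(|x-y|)$ which is positive semidefinite on $\Rn$. It is strictly positive definite if its matrices on distinct points are invertible.
\end{defin}
\noindent The shape parameter is absorbed in $\phi$. By Bochner's theorem
\begin{equation*}
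\Phi(x,y)=\int_{\Rn}e^{\im\xi\cdot(x-y)}\,d\nu(\xi)
\end{equation*}
with a finite, positive, rotation invariant \textit{spectral measure} $\nu$. In polar coordinates $\xi=\omega\theta$ this is a mixture of the kernels $\kappa(\omega(x-y))$, where
\begin{equation}\label{eq:kappa}
\kappa(x)=\int_{S^{n-1}}e^{\im x\cdot\theta}d\theta,\qquad|\kappa(x)|\leqslant C|x|^{-1/2}.
\end{equation}
The Native Space $\nr$ consists of the real functions
\begin{equation*}
f(x)=\int e^{\im\xi\cdot x}h_f(\xi)\,d\nu(\xi),\qquad\|f\|_\Phi=\|h_f\|_{L_2(\nu)} .
\end{equation*}
Its norm is invariant under rigid motions. The space $\ns$ consists of the restrictions to $\Omega$, with the norm of the minimal extension. For a sum of kernels,
\begin{equation}\label{eq:sum}
\|f\|^2_{\Phi_0+\Phi_1}=\min\left\{\|f_0\|_{\Phi_0}^2+\|f_1\|_{\Phi_1}^2:\ f=f_0+f_1\right\}.
\end{equation}

\section{The integral operator and its discretization}
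Let $\lambda_j=\lambda_j(\Phi)$ be the eigenvalues, in non-increasing order, of
\begin{equation*}
T_\Phi[f](x)=\int_\Omega\Phi(x,y)f(y)\,dy,\qquad f\in\LO .
\end{equation*}
Their sum is $\phi(0)|\Omega|$. The nonzero ones are also the nonzero eigenvalues of the quadratic form $\|f\|_{\LO}^2$ on the Native Space. The min-max principle and Ky Fan's principle give
\begin{equation}\label{eq:tails}
\lambda_j(\Phi_0)\leqslant\lambda_j(\Phi_0+\Phi_1),\qquad
\sum_{j>k+l}\lambda_j(\Phi_0+\Phi_1)\leqslant\sum_{j>k}\lambda_j(\Phi_0)+\sum_{j>l}\lambda_j(\Phi_1).
\end{equation}

A \textit{cubature rule} is a set $X=\{x_1,\dots,x_N\}\subset\Omega$ of distinct nodes with positive weights $w_i$ of sum $|\Omega|$. It defines the product $(f,g)_{\lw}=\sum_iw_if(x_i)g(x_i)$.

\begin{defin}[Weighted SVD basis, \cite{Santin}]
Let $\Phi$ be strictly positive definite, $A=(\Phi(x_i,x_j))_{i,j}$ and $W=\mathrm{diag}(w_i)$. Write $\sqrt WA\sqrt W=Q\Sigma^2Q^T$ with $Q$ orthogonal and $\Sigma=\mathrm{diag}(\sigma_1\geqslant\dots\geqslant\sigma_N>0)$. The weighted SVD basis and the approximant of order $M\leqslant N$ are
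\begin{equation*}
u_j=\frac1{\sigma_j}\sum_{i=1}^N\sqrt{w_i}\,Q_{ij}\,\Phi(\cdot,x_i),\qquad
\Lambda_M[f]=\sum_{j=1}^M\frac{(f,u_j)_{\lw}}{\sigma_j^2}\,u_j .
\end{equation*}
\end{defin}
\noindent We set $\sigma_j=0$ for $j>N$. The $u_j$ are $\Phi$-orthonormal, and for $f\in\ns$
\begin{equation}\label{eq:wsvd}
(f,u_j)_{\lw}=\sigma_j^2(f,u_j)_\Phi,\qquad\|f\|_{\lw}^2=\sum_{j=1}^N\sigma_j^2(f,u_j)_\Phi^2 .
\end{equation}
Thus $\Lambda_M$ is an orthogonal projection for both products, and $\Lambda_N[f]$ is the interpolant $P_X[f]$. The norm of the functional $f\mapsto f(x)-\Lambda_M[f](x)$ is the Power Function $\mathcal P_M(x)$, given by $\mathcal P_M(x)^2=\phi(0)-\sum_{j\leqslant M}u_j(x)^2$.

\section{Three inequalities}
In this section the constants are absolute.

\begin{theorem}[Exponential sums, {\cite[Theorems 2.3 and 9.1]{Erd}}]\label{th:erd}
Let $g(t)=\sum_{j=1}^sc_je^{\im\omega_jt}$ with $c_j\in\mathbb C$ and $\omega_j\in[-R,R]$, $R\geqslant1$. Then
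\begin{equation*}
\|g\|_{L_\infty[0,1]}\leqslant\frac{\pi s}2\|g\|_{L_2[0,1]},\qquad\|g'\|_{L_\infty[0,1]}\leqslant Cs^3R\,\|g\|_{L_\infty[0,1]} .
\end{equation*}
\end{theorem}

\noindent The next statement is a standard consequence of the non-commutative Khintchine inequality. Here $\|\cdot\|_p$ is the Schatten norm.
\begin{theorem}[Random sums of operators, \cite{LP}]\label{th:lp}
For $p\geqslant2$ and operators $A_1,\dots,A_m$ of the Schatten class of order $p$ on a Hilbert space,
\begin{equation*}
\Big(\E\Big\|\sum_i\epsilon_iA_i\Big\|_p^p\Big)^{1/p}\leqslant C\sqrt p\,\Big(\sum_i\|A_i\|_p^2\Big)^{1/2}.
\end{equation*}
\end{theorem}

\noindent A class $\mathcal H$ of real functions \textit{$t$-shatters} a finite set $Y$ if there are levels $r_y$ such that for every choice of signs $(\epsilon_y)$ some $g\in\mathcal H$ satisfies $\epsilon_y(g(y)-r_y)\geqslant t$ for all $y\in Y$.
\begin{theorem}[Covering numbers, \cite{ABCH}]\label{th:abch}
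Let $\mathcal H$ be a class of functions from a set of at most $N$ points to $[-b,b]$, and let $0<t\leqslant b$. If $\mathcal H$ does not $t/4$-shatter more than $d$ points, then $\mathcal H$ is covered by at most $\exp\left(C(1+d)\log^2(2Nb/t)\right)$ balls of radius $t$ in the maximum norm.
\end{theorem}

\chapter{Admissible domains}\label{ch:domains}
We cut $\Omega$ into a few pieces such that, around all the points of one piece, the same model set fits into $\Omega$ up to a rotation. A single reproducing formula is then valid on the whole piece.

\section{Definition and basic property}
\begin{defin}[Chart]\label{def:chart}
A measurable set $E\subset\Omega$ is a chart with constant $\gamma$ and margin $\delta$ if there are a compact set $U\ni0$, called the model, and compact sets $E'\subset U'\subset\Omega$ with $0<|E|\leqslant\gamma|E'|$, such that
\begin{enumerate}
\item[(a)] for each $x\in E$ there is $O\in SO(n)$ with $x+OU+B(0,\delta)\subset\Omega$;
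\item[(b)] for each $x'\in E'$ there is $O\in SO(n)$ with $U'\subset x'+OU$.
\end{enumerate}
\end{defin}

\begin{defin}[Admissible domain]
The set $\Omega$ is $q$-admissible if it satisfies an interior cone condition and there is $\gamma\geqslant1$ with the following property. For each $\delta\in(0,1/3)$ there are at most $\gamma\log^q(1/\delta)$ charts, with constant $\gamma$ and margin $\delta$, which cover $\Omega$ up to a set of measure at most $\gamma\delta$.
\end{defin}
\noindent A subset of positive measure of a chart is a chart, so the charts can be taken disjoint. A chart of $\Omega$ is also a chart of any larger set, so finite unions of $q$-admissible sets are $q$-admissible.

\begin{prop}[Reproducing formula]\label{pr:filter}
Let $E$ be a chart with constant $\gamma$ and model $U$. Let $\Phi$ be a radial kernel and let $\tau>0$, $\tau\geqslant\tau_k(\Phi)$. Then there is $\psi\in\nr$ such that
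\begin{gather}
f(0)=(f,\psi)_{L_2(U)}+\tau(f,\psi)_\Phi\qquad\forall f\in\nr,\label{eq:filter}\\
\|\psi\|_{L_2(U)}^2+\tau\|\psi\|_\Phi^2\leqslant2\gamma k/|E| .\label{eq:filternorm}
\end{gather}
\end{prop}
\begin{pf}
For a compact set $V$ put
\begin{equation*}
\rho_V(x)=\sup\left\{f(x)^2:\ f\in\nr,\ \|f\|_{L_2(V)}^2+\tau\|f\|_\Phi^2\leqslant1\right\}.
\end{equation*}
The Riesz representer $\psi$ defined by \eqref{eq:filter} has squared norm $\rho_U(0)$, so we have to bound this number.

Let $S$ be the operator on $\nr$ with $(Sf,f)_\Phi=\|f\|^2_{L_2(U')}$. Since $U'\subset\Omega$, its $j$-th eigenvalue is at most $\lambda_j$. We have $\rho_{U'}(x)=((S+\tau)^{-1}\Phi(\cdot,x),\Phi(\cdot,x))_\Phi$, and hence
\begin{equation*}
\int_{U'}\rho_{U'}(x)\,dx=\mathrm{tr}\left((S+\tau)^{-1}S\right)\leqslant\sum_j\frac{\lambda_j}{\lambda_j+\tau}\leqslant k+\frac1\tau\sum_{j>k}\lambda_j\leqslant2k .
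\end{equation*}
The function $\rho_V$ decreases when $V$ grows, and the norm $\|\cdot\|_\Phi$ is invariant under rigid motions. So (b) gives $\rho_U(0)=\rho_{x'+OU}(x')\leqslant\rho_{U'}(x')$ for every $x'\in E'$. Integration over $E'$ yields $\rho_U(0)\leqslant2k/|E'|\leqslant2\gamma k/|E|$.
\end{pf}

\section{Examples}
For an interior point $x$ let $t(x)=\dist(x,\partial\Omega)$, and let $r(x)$ be the largest radius $r$ of a ball $B(z,r)\subset\Omega$ with $|x-z|\leqslant r-t(x)$. This function is upper semicontinuous in the interior, and $r(x)\geqslant t(x)$. On $\partial\Omega$ we set $t=r=0$.

\begin{prop}[Curved boundaries]\label{pr:balls}
Assume that $\Omega$ satisfies an interior cone condition and that
\begin{equation}\label{eq:ball}
\left|\{x\in\Omega:\ t(x)\leqslant t,\ r(x)\leqslant r\}\right|\leqslant C\,t\,r^{n-1}\qquad\forall\,t,r>0 .
\end{equation}
Then $\Omega$ is $2$-admissible. If moreover $r(x)\geqslant c$ in the interior, it is $1$-admissible.
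\end{prop}
\begin{pf}
For integer powers of two $r\geqslant t\geqslant\delta$ consider
\begin{equation*}
E=\{x:\ 2t<t(x)\leqslant4t,\ \ 2r<r(x)\leqslant4r\},
\end{equation*}
and keep the sets of positive measure. There are at most $C\log^2(1/\delta)$ of them, and at most $C\log(1/\delta)$ if $r(x)\geqslant c$. Up to a null set they cover $\{t(x)>4\delta\}$, whose complement has measure at most $C\delta$ by \eqref{eq:ball}. We show that $E$ is a chart with model $U=B((r-t)e_1,r)$.

Let $x\in E$ and let $B(z,r(x))$ be a ball as in the definition of $r(x)$. Choose $O$ with $z=x+|z-x|Oe_1$. The center of $x+OU$ is at distance
\begin{equation*}
\big||z-x|-(r-t)\big|\leqslant\max\{r(x)-t(x)-r+t,\ r-t\}\leqslant r(x)-r-\delta
\end{equation*}
from $z$, because $t+\delta\leqslant t(x)$, $\delta\leqslant t$ and $2r\leqslant r(x)$. This proves (a).

For (b) fix a ball $U'=B(z',r-t/2)\subset\Omega$ and put $E'=\{x'\in U':|x'-z'|\geqslant r-t\}$. For $x'\in E'$ choose $O$ with $z'=x'+|z'-x'|Oe_1$. The center of $x'+OU$ is then within $t/2$ of $z'$, so $U'\subset x'+OU$. Finally $|E'|\geqslant c\,t\,r^{n-1}\geqslant c|E|$ by \eqref{eq:ball}.
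\end{pf}

\begin{prop}\label{pr:examples}
The following compact sets are $q$-admissible:
\begin{enumerate}
\item domains with $\mathcal C^2$ boundary, with $q=1$;
\item planar Lipschitz domains bounded by finitely many $\mathcal C^2$ arcs that meet at angles in $(0,2\pi)$, with $q=2$;
\item planar convex bodies, with $q=2$;
\item polytopes, that is, finite unions of $n$-simplices, with $q=n$.
\end{enumerate}
\end{prop}
\begin{pf}
All these sets satisfy an interior cone condition.

1. A ball of fixed radius touches every boundary point from the inside, so $r(x)\geqslant c$ in the interior. Together with $|\{t(x)\leqslant t\}|\leqslant Ct$ this gives \eqref{eq:ball}.

2. Let $d(x)$ be the distance from $x$ to the set of corners. If $t(x)\geqslant d(x)/2$, then $r(x)\geqslant d(x)/2$. Otherwise the boundary point nearest to $x$ is at distance at least $d(x)/2$ from the corners, and has an inner tangent disk of radius $c\,d(x)$. In both cases $r(x)\geqslant c\,d(x)$. Now \eqref{eq:ball} follows from $|\{t(x)\leqslant t,\ d(x)\leqslant r\}|\leqslant Ctr$.

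3. We use the rolling theorem \cite[Lemma 4]{SW}: if a planar convex body contains a disk of radius $r_0$, then the boundary points with an inner tangent disk of radius $r\leqslant r_0$ make up a fraction at least $1-r/r_0$ of the perimeter. Let $2r_0$ be the inradius of $\Omega$. For $s<r_0$ apply the theorem to the convex body $\{t(x)\geqslant s\}$. A tangent disk of this body, enlarged by $s$, lies in $\Omega$. Hence for $r<r_0$ the set $\{t(x)=s,\ r(x)\leqslant r\}$ has length at most $Cr$; it is empty if $s>r$. For $r\geqslant r_0$ the same bound holds because the length is at most the perimeter of $\Omega$. Integration over $0<s\leqslant t$ gives \eqref{eq:ball}.

4. Consider first $[0,1]^n$. Split $(0,1)$ into the intervals $[l,2l]$ and $[1-2l,1-l]$, $l=1/4,1/8,\dots$, and keep those with $l\geqslant2\delta$. A product $E$ of such intervals, of lengths $l_1,\dots,l_n$, is a chart with $O=I$, $U=\prod_i[-l_i/2,l_i/2]$ and $E'=U'=\prod_i[0,l_i/2]$. So the cube is $n$-admissible. Since no rotation was used, an affine map gives the same for a parallelepiped. Each point of a simplex lies on at most $n$ facets, with independent normals, and so it has a relative neighbourhood which is a parallelepiped. By compactness a simplex is a finite union of parallelepipeds.
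\end{pf}

\begin{remark}
The four test domains of \cite{Santin} (the square, the disk, the disk without a quadrant and the lens) are all admissible.
\end{remark}

\chapter{A cubature rule for all radial kernels}\label{ch:rule}
This chapter contains the main result. The domain $\Omega$ is $q$-admissible and $k\geqslant2$. We first treat all kernels with frequencies at most $R$ together, with a loss that is logarithmic in $R$. The higher frequencies are handled in the final proof.

\section{Kernels with bounded frequencies}
\begin{defin}
For $R\geqslant1$, $\F=\F(k,R)$ is the set of all functions $f$ for which there are a radial kernel $\Phi$, with spectral measure supported in $B(0,R)$, and a number $\tau>0$, $\tau\geqslant\tau_k(\Phi)$, such that $f\in\nr$ and
\begin{equation*}
\|f\|_{\LO}^2+\tau\|f\|_\Phi^2\leqslant1 .
\end{equation*}
\end{defin}
\noindent The kernel is allowed to change with $f$. We start with rough bounds, of which only the logarithm will matter.

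\begin{prop}[Polynomial bounds]\label{pr:crude}
For all $f\in\F$ and $x\in\Omega$,
\begin{equation*}
|f(x)|\leqslant Ck^{n+1},\qquad|\nabla f(x)|\leqslant Ck^{n+4}R .
\end{equation*}
\end{prop}
\begin{pf}
Write $e_\xi(x)=e^{\im\xi\cdot x}$. By the cone condition each $x\in\Omega$ is a vertex of a parallelepiped of fixed shape and size contained in $\Omega$. Apply the first inequality of Theorem \ref{th:erd} successively in its $n$ directions, and then the second one along the edges at $x$. If $g$ is a combination of at most $k+1$ functions $e_\xi$ with $|\xi|\leqslant R$, we get
\begin{equation}\label{eq:sparse}
|g(x)|\leqslant Ck^n\|g\|_{\LO},\qquad|\nabla g(x)|\leqslant Ck^{n+3}R\,\|g\|_{\LO} .
\end{equation}

Let $f\in\F$, $f\neq0$, with kernel $\Phi$ and parameter $\tau$, and let $l=\min\{k,\mathrm{rank}\,T_\Phi\}$. Denote by $\Gamma(\xi_1,\dots,\xi_l)$ the Gram determinant of $e_{\xi_1},\dots,e_{\xi_l}$ in $\LO$, and by $\mathsf e_l$ the $l$-th elementary symmetric function of the eigenvalues. The operator on $L_2(\nu)$ with kernel $(e_{\xi},e_{\xi'})_{\LO}$ has the same nonzero eigenvalues as $T_\Phi$. So Fredholm's formula gives $\int\Gamma\,d\nu^l=l!\,\mathsf e_l>0$, and the same identity holds for $l+1$. Moreover $\mathsf e_{l+1}\leqslant\mathsf e_l\sum_{j>l}\lambda_j\leqslant k\tau\,\mathsf e_l$.

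Let $\Pi$ be the $\LO$-projection onto the span of $e_{\xi_1},\dots,e_{\xi_l}$, and put $r_\xi=e_\xi-\Pi e_\xi$. Then
\begin{equation*}
\Gamma(\xi_1,\dots,\xi_l,\xi)=\Gamma(\xi_1,\dots,\xi_l)\,\|r_\xi\|_{\LO}^2 .
\end{equation*}
Averaging with respect to $\Gamma\,d\nu^l$ we find $\xi_1,\dots,\xi_l\in B(0,R)$ such that
\begin{equation*}
\int\|r_\xi\|_{\LO}^2\,d\nu(\xi)\leqslant(l+1)\,\frac{\mathsf e_{l+1}}{\mathsf e_l}\leqslant(k+1)k\tau .
\end{equation*}
Now $f=\Pi f+\int r_\xi\,h_f(\xi)\,d\nu(\xi)$. Here $\|\Pi f\|_{\LO}\leqslant1$, and $\int\|r_\xi\|_{\LO}|h_f|\,d\nu\leqslant k+1$ by the Cauchy-Schwarz inequality. It remains to apply \eqref{eq:sparse} to $\Pi f$ and to each $r_\xi$.
\end{pf}

\noindent The next estimate is the central step. On a chart, the union $\F$ over all kernels has the Rademacher averages of a space of dimension about $k$, up to one logarithm.

\begin{prop}[Rademacher averages]\label{pr:rad}
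Let $E$ be a chart with the constant $\gamma$ of $\Omega$ and margin $\delta<1/3$, and let $x_1,\dots,x_m\in E$. Then
\begin{equation*}
\E\sup_{f\in\F}\Big|\sum_{i=1}^m\epsilon_if(x_i)\Big|\leqslant C\sqrt{\frac{m\,k\,L}{|E|}},\qquad L=\log\frac{mkR}\delta .
\end{equation*}
\end{prop}
\begin{pf}
Let $U$ be the model and let $O_i$ be the rotation attached to $x_i$ in Definition \ref{def:chart}(a). Put
\begin{equation*}
b=\frac{\delta}{2mk^{n+4}R},\qquad\mathcal O=\Big\{Q\in SO(n):\ \|Q-I\|\leqslant\frac\delta{2\diam\Omega}\Big\}.
\end{equation*}
The points of $U$ have norm at most $\diam\Omega$. Hence
\begin{equation}\label{eq:inside}
x_i+z+O_iQU\subset\Omega\qquad\forall z\in B(0,b),\ \forall Q\in\mathcal O .
\end{equation}
Let $\bar f(x)$ be the mean of $f$ on $B(x,b)$. Proposition \ref{pr:crude} gives $\sum_i|f(x_i)-\bar f(x_i)|\leqslant C$. Since $|E|\leqslant|\Omega|$, it is enough to prove the bound for $\bar f$.

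\medskip\noindent\textit{Step 1: a formula for $f$.}
Fix $f\in\F$, with its $\Phi$, $\nu$ and $\tau$, and take $\psi$ from Proposition \ref{pr:filter}. With $\widehat F(\xi)=\int F(x)e^{-\im\xi\cdot x}dx$ define
\begin{align*}
d\mu_1&=(2\pi)^{-n}d\xi,&\alpha_1&=\widehat{f1_\Omega},&\beta_1&=\overline{\widehat{\psi1_U}},\\
d\mu_2&=\tau\,d\nu,&\alpha_2&=h_f,&\beta_2&=\overline{h_\psi}.
\end{align*}
Both measures are rotation invariant. By Plancherel's theorem, \eqref{eq:filternorm} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:ab}
\sum_{l=1,2}\|\alpha_l\|_{L_2(\mu_l)}\|\beta_l\|_{L_2(\mu_l)}\leqslant\sqrt{2\gamma k/|E|}.
\end{equation}
Apply \eqref{eq:filter} to the function $y\mapsto f(x_i+z+O_iQy)$. By \eqref{eq:inside}, in the integral over $U$ we can replace $f$ by $f1_\Omega$. Writing both terms on the Fourier side we obtain
\begin{equation}\label{eq:coeff}
f(x_i+z)=\sum_{l=1,2}\int e^{\im\xi\cdot(x_i+z)}\,\alpha_l(\xi)\,\beta_l(Q^TO_i^T\xi)\,d\mu_l(\xi).
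\end{equation}

\medskip\noindent\textit{Step 2: elimination of the kernel.}
On $L_2(S^{n-1})$ define the unitary operators $V_i(\omega)$, $\omega\geqslant0$, and the averaging operator $H$ by
\begin{equation*}
(V_i(\omega)v)(\theta)=e^{\im\omega\theta\cdot x_i}v(O_i^T\theta),\qquad(Hv)(\theta)=\frac1{|\mathcal O|}\int_{\mathcal O}v(Q^T\theta)\,dQ ,
\end{equation*}
where $dQ$ is the normalized Haar measure and $|\mathcal O|\geqslant c\,\delta^{n(n-1)/2}$ is the measure of $\mathcal O$. Put $Z(\omega)=\sum_i\epsilon_iV_i(\omega)H$. The mean of $e^{\im\xi\cdot z}$ over $z\in B(0,b)$ is a function $\chi(|\xi|)$ with $|\chi(\omega)|\leqslant\min\{1,C/(b\omega)\}$.

Average \eqref{eq:coeff} over $z$ and $Q$, and write $d\mu_l(\xi)=d\theta\,d\mu_l^0(\omega)$ in polar coordinates. With $\beta_{l,\omega}(\theta)=\beta_l(\omega\theta)$ this gives
\begin{equation*}
\sum_i\epsilon_i\bar f(x_i)=\sum_{l=1,2}\int_{[0,\infty)}\chi(\omega)\int_{S^{n-1}}\alpha_l(\omega\theta)\,\big(Z(\omega)\beta_{l,\omega}\big)(\theta)\,d\theta\,d\mu_l^0(\omega).
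\end{equation*}
By the Cauchy-Schwarz inequality and \eqref{eq:ab},
\begin{equation}\label{eq:Z}
\Big|\sum_i\epsilon_i\bar f(x_i)\Big|\leqslant\sqrt{2\gamma k/|E|}\ \sup_{\omega\geqslant0}|\chi(\omega)|\,\|Z(\omega)\| .
\end{equation}
The right-hand side depends neither on $f$ nor on $\Phi$.

\medskip\noindent\textit{Step 3: the random operators.}
Clearly $\|H\|\leqslant1$. Since $SO(n)$ is transitive on the sphere, $\|Hv\|_{L_\infty}\leqslant|\mathcal O|^{-1}\|v\|_{L_1}$. Thus $H$ is an integral operator with kernel bounded by $|\mathcal O|^{-1}$, and its Hilbert-Schmidt norm is at most $|\mathcal O|^{-1}$. It follows that $\|V_i(\omega)H\|_p\leqslant|\mathcal O|^{-2/p}$ for $p\geqslant2$.

We have $\|Z(\omega)\|\leqslant m$, so the values $\omega\geqslant m/b$ contribute at most $C$ to the supremum. The map $Z$ is Lipschitz with constant $Cm$. Up to an error $C$ we can therefore replace $[0,m/b]$ by a grid of step $1/m$, which has at most $2m^2/b$ points. Bounding the maximum on the grid by the $\ell_p$ sum, Theorem \ref{th:lp} gives
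\begin{equation*}
\E\sup_{\omega\geqslant0}|\chi(\omega)|\,\|Z(\omega)\|\leqslant C+C\sqrt{pm}\,\Big(\frac{2m^2}{b\,|\mathcal O|^2}\Big)^{1/p}.
\end{equation*}
The logarithm of the last bracket is at most $CL$. With $p=2L$ the expectation is at most $C\sqrt{mL}$, and \eqref{eq:Z} concludes the proof.
\end{pf}

\section{Random nodes}
A bound on Rademacher averages implies that random points discretize the $L_2$ norm. The argument is essentially that of \cite{SST}; we include it to have the two-sided form.

\begin{prop}[Discretization]\label{pr:disc}
Let $\mathcal H\ni0$ be a class of real measurable functions on a probability space, separable in the uniform norm, with $\int g^2\leqslant1$ for all $g\in\mathcal H$. Assume that for some $s\geqslant1$
\begin{equation*}
\E\sup_{g\in\mathcal H}\Big|\sum_{i=1}^m\epsilon_ig(y_i)\Big|\leqslant\sqrt{ms}\qquad\text{for all }m\leqslant N\text{ and all points }y_1,\dots,y_m .
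\end{equation*}
Let $x_1,\dots,x_N$ be independent random points and $\vartheta=\sqrt{s/N}\,\log^2(2sN)$. Then
\begin{equation*}
\Delta:=\E\sup_{g\in\mathcal H}\Big|\frac1N\sum_{i=1}^Ng(x_i)^2-\int g^2\Big|\leqslant C(\vartheta+\vartheta^2).
\end{equation*}
\end{prop}
\begin{pf}
The case $m=1$ gives $|g|\leqslant\sqrt s$. Fix $x_1,\dots,x_N$. If $m$ of these points are $t$-shattered, their Rademacher average is at least $mt$, because the levels have zero mean against the signs. Hence $m\leqslant s/t^2$. By Theorem \ref{th:abch}, for $N^{-1/2}\leqslant t\leqslant\sqrt s$ the logarithm of the covering number of $\mathcal H$ at radius $t$, in the maximum norm on the sample, is at most $Cst^{-2}\log^2(2sN)$.

Put $Y^2=\sup_g\frac1N\sum_ig(x_i)^2$. On $\mathcal H$ the map $g\mapsto(g(x_i)^2)_{i}$ is Lipschitz with constant $2Y\sqrt N$, from the maximum norm to the euclidean norm. Dudley's entropy bound, with the chaining stopped at $t=N^{-1/2}$, gives
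\begin{equation*}
\E_\epsilon\sup_g\Big|\sum_i\epsilon_ig(x_i)^2\Big|\leqslant CY\sqrt{Ns}\,\log(2sN)\Big(1+\int_{N^{-1/2}}^{\sqrt s}\frac{dt}t\Big)\leqslant CNY\vartheta .
\end{equation*}
By symmetrization $\Delta\leqslant C\vartheta\,\E Y\leqslant C\vartheta\sqrt{1+\Delta}$. Since $\Delta$ is finite, the statement follows.
\end{pf}

\section{Construction of the rule}
\begin{theorem}[One rule for all radial kernels]\label{th:main}
Let $\Omega\subset\Rn$, $n\geqslant2$, be $q$-admissible, let $k\geqslant2$ and $0<\eta\leqslant1/2$. There is a cubature rule with
\begin{equation*}
N\leqslant C\,\eta^{-2}\,k\,\log^{2q+5}(k/\eta)
\end{equation*}
nodes such that, for every radial kernel $\Phi$ and every $f\in\ns$,
\begin{equation}\label{eq:main}
\Big|\,\|f\|_{\lw}^2-\|f\|_{\LO}^2\Big|\leqslant\eta\left(\|f\|_{\LO}^2+\tau_k(\Phi)\,\|f\|_\Phi^2\right).
\end{equation}
The constant $C$ depends only on $\Omega$.
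\end{theorem}
\begin{pf}
After a rescaling of $\eta$, it suffices to take $\eta$ smaller than a constant and to prove \eqref{eq:main} with $C\eta$ in place of $\eta$. We may take $f\in\nr$, and we may replace $\tau_k(\Phi)$ by an arbitrary $\tau>\tau_k(\Phi)$ and pass to the limit at the end.

\medskip\noindent\textit{Step 1: the nodes.}
Let $\delta=\eta k^{-2n-2}$ and $J_0=\gamma\log^q(1/\delta)$. Take at most $J_0$ disjoint charts with margin $\delta$ as in the definition of admissibility, and discard those of measure below $\delta/J_0$. The remaining charts $E_1,\dots,E_J$ cover $\Omega$ up to measure $(\gamma+1)\delta$. Define on their union the probability density
\begin{equation*}
D(x)=\frac1{J\,|E_j|},\qquad x\in E_j .
\end{equation*}
Let $N\geqslant3$ be the least integer with
\begin{equation}\label{eq:N}
N\geqslant\eta^{-2}kJ_0^2\log^5N .
\end{equation}
It satisfies the bound in the statement. Draw $x_1,\dots,x_N$ independently with density $D$, and put $w_i=1/(ND(x_i))$, so that $w_i\leqslant J|\Omega|/N$.

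By \eqref{eq:N} we have $1/\delta\leqslant N^{2n+2}$ and $D\leqslant J_0/\delta\leqslant N^{2n+3}$. Put
\begin{equation*}
\varrho=N^{-2n-6},\qquad R=N^2/\varrho .
\end{equation*}
The probability that two of the nodes are closer than $\varrho$ is at most $CN^{2n+5}\varrho^n\leqslant C/N\leqslant1/4$.

\medskip\noindent\textit{Step 2: low frequencies.}
Let $\mathcal H=\{f/\sqrt D:f\in\F(k,R)\}$. It is separable, because $\mathcal C(\Omega)$ is, and $\int g^2D\,dx\leqslant1$ for $g\in\mathcal H$. Take $m\leqslant N$ points, $m_j$ of which lie in $E_j$. By Proposition \ref{pr:rad}, with $L\leqslant C\log N$, their Rademacher average is at most
\begin{equation*}
\sum_{j=1}^J\sqrt{J|E_j|}\cdot C\sqrt{\frac{m_j\,k\log N}{|E_j|}}\leqslant CJ\sqrt{m\,k\log N}.
\end{equation*}
So Proposition \ref{pr:disc} applies with $s=CJ^2k\log N$, and \eqref{eq:N} gives $\vartheta\leqslant C\eta$. By Proposition \ref{pr:crude}, the uncovered part of $\Omega$ contributes at most $C\delta k^{2n+2}=C\eta$ to $\|f\|^2_{\LO}$. Markov's inequality now shows that, with probability at least $3/4$,
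\begin{equation}\label{eq:low}
\Big|\,\|f\|_{\lw}^2-\|f\|_{\LO}^2\Big|\leqslant C\eta\qquad\forall f\in\F(k,R).
\end{equation}
We fix a realization for which \eqref{eq:low} holds and the nodes are $\varrho$-separated.

\medskip\noindent\textit{Step 3: high frequencies.}
Let $\Phi$ be any radial kernel. Write $\Phi=\Phi_0+\Phi_1$ by restricting $\nu$ to $|\xi|\leqslant R$ and to $|\xi|>R$, and put $a=\Phi_1(x,x)$. By \eqref{eq:kappa}, $|\Phi_1(x,y)|\leqslant Ca(R|x-y|)^{-1/2}$. This is at most $Ca/N$ on distinct nodes. Hence
\begin{equation*}
\max_i\sum_jw_j|\Phi_1(x_i,x_j)|\leqslant\frac{CaJ}N,\qquad\sup_{x\in\Omega}\int_\Omega|\Phi_1(x,y)|\,dy\leqslant\frac{Ca}N .
\end{equation*}
These two quantities bound the largest discrete and the largest continuous eigenvalue of $\Phi_1$. From \eqref{eq:tails}, the trace formula and $k/N\leqslant\eta^2$ we get
\begin{equation*}
k\tau\geqslant\sum_{j>k}\lambda_j(\Phi_1)\geqslant a|\Omega|-\frac{Cak}N\geqslant\frac{a|\Omega|}2 .
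\end{equation*}
Therefore every $f_1$ in the Native Space of $\Phi_1$ satisfies
\begin{equation}\label{eq:high}
\|f_1\|_{\lw}^2+\|f_1\|_{\LO}^2\leqslant C\,\frac{Jk}N\,\tau\|f_1\|_{\Phi_1}^2\leqslant C\eta^2\,\tau\|f_1\|_{\Phi_1}^2 .
\end{equation}

\medskip\noindent\textit{Step 4: conclusion.}
Let $\|f\|_{\LO}^2+\tau\|f\|_\Phi^2=1$, and let $f=f_0+f_1$ attain the minimum in \eqref{eq:sum}. By \eqref{eq:high}, $\|f_1\|_{\lw}$ and $\|f_1\|_{\LO}$ are at most $C\eta$. Hence $\|f_0\|_{\LO}^2+\tau\|f_0\|_{\Phi_0}^2\leqslant4$. Since $\tau\geqslant\tau_k(\Phi_0)$ by \eqref{eq:tails}, we have $f_0/2\in\F(k,R)$. By \eqref{eq:low} the two squared norms of $f_0$ are bounded and differ by at most $C\eta$. Adding $f_1$ changes each of them by at most $C\eta$. This is the required inequality.

For $\Phi\equiv1$ and $f\equiv1$ it reads $\big|\sum_iw_i-|\Omega|\big|\leqslant C\eta|\Omega|$. So we can normalize the weights to have sum $|\Omega|$, and this only changes the constant in front of $\eta$.
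\end{pf}

\begin{remark}
The construction needs no information about any kernel. It places on average the same number of uniform random points in each chart, and it succeeds with probability at least $1/2$. On a ball the charts are the dyadic layers along the boundary.
\end{remark}

\chapter{Interpolation and approximation}\label{ch:approx}
We now translate \eqref{eq:main} into statements on the weighted SVD basis. In this chapter all kernels are radial and strictly positive definite, so that $\tau_k>0$.

\section{Error bounds and stability}
\begin{theorem}\label{th:wsvd}
Let the cubature rule be that of Theorem \ref{th:main}. For every strictly positive definite radial kernel $\Phi$, every $M\leqslant N$ and every $f\in\ns$ the following hold.
\begin{enumerate}
\item $|\sigma_j^2-\lambda_j|\leqslant\eta\,(\lambda_j+\tau_k)$ for all $j\geqslant1$.
\item $\displaystyle\|f-\Lambda_M[f]\|_{\LO}^2\leqslant\frac{(1+\eta)\lambda_{M+1}+2\eta\,\tau_k}{1-\eta}\,\|f\|_\Phi^2$.
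\item $\displaystyle\|f-P_X[f]\|_{\LO}^2\leqslant\frac\eta{1-\eta}\,\tau_k\,\|f\|_\Phi^2$.
\item If $M\leqslant k$, then $\displaystyle\|\mathcal P_M\|_{\LO}^2\leqslant2\,\frac{1+\eta}{1-\eta}\sum_{j>M}\lambda_j$.
\item If $\sigma_M^2\geqslant\tau_k$, then $\displaystyle\|\Lambda_M[g]\|_{\LO}^2\leqslant\frac{1+\eta}{1-\eta}\,\|g\|_{\lw}^2$ for every $g:\Omega\to\R$.
\end{enumerate}
\end{theorem}
\begin{pf}
By \eqref{eq:main}, for all $v\in\ns$,
\begin{equation}\label{eq:forms}
(1-\eta)\|v\|_{\LO}^2-\eta\tau_k\|v\|_\Phi^2\leqslant\|v\|_{\lw}^2\leqslant(1+\eta)\|v\|_{\LO}^2+\eta\tau_k\|v\|_\Phi^2 .
\end{equation}
By \eqref{eq:wsvd} the middle form has eigenvalues $\sigma_j^2$, and the min-max principle gives 1.

The residual $v=f-\Lambda_M[f]$ satisfies $\|v\|_\Phi\leqslant\|f\|_\Phi$ and $\|v\|_{\lw}^2\leqslant\sigma_{M+1}^2\|v\|_\Phi^2$. Thus
\begin{equation*}
(1-\eta)\|v\|_{\LO}^2\leqslant(\sigma_{M+1}^2+\eta\tau_k)\|f\|_\Phi^2 .
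\end{equation*}
Together with 1 this gives 2, and for $M=N$ it gives 3.

The number $\|\mathcal P_M\|_{\LO}^2$ is the sum of the eigenvalues $\mu_j$ of the form $\|v\|_{\LO}^2$ on the $\Phi$-orthogonal complement of $u_1,\dots,u_M$. By the min-max principle, \eqref{eq:forms} and 1,
\begin{equation*}
\mu_j\leqslant\lambda_j,\qquad(1-\eta)\mu_j\leqslant\sigma_{M+j}^2+\eta\tau_k\leqslant(1+\eta)\lambda_{M+j}+2\eta\tau_k .
\end{equation*}
Use the second bound for $j\leqslant k$ and the first one for $j>k$. Since $k\tau_k\leqslant\sum_{j>M}\lambda_j$, we get 4.

Finally $v=\Lambda_M[g]$ satisfies $\tau_k\|v\|_\Phi^2\leqslant\sigma_M^2\|v\|_\Phi^2\leqslant\|v\|_{\lw}^2\leqslant\|g\|_{\lw}^2$, and the left inequality in \eqref{eq:forms} gives 5.
\end{pf}

\begin{remark}
Among all spaces of dimension $M$, the best possible constants in 2 and 4 are $\lambda_{M+1}$ and $\sum_{j>M}\lambda_j$, see \cite{SaSch}. So 2 is optimal up to the factor $(1+3\eta)/(1-\eta)$ whenever $\lambda_{M+1}\geqslant\tau_k$. The constant obtained in \cite{Santin} is $\sum_{j>M}\lambda_j$ plus a term with the errors of the individual eigenfunctions. That term does not appear here, and no gap between eigenvalues is required.
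\end{remark}

\begin{remark}
The interpolation bound 3 remains true when nodes are added, since the residual still vanishes on $X$. Listing the rules for $k=2,4,8,\dots$ and $\eta=1/2$ one after the other gives a single sequence of sites. For large $N$ its first $N$ points give a squared error at most $\tau_k\|f\|_\Phi^2$ for all kernels, with $k\geqslant cN/\log^{2q+5}N$.
\end{remark}

\section{Choice of the kernel and of the shape parameter}
Since the rule covers sums of kernels too, it controls the error made by interpolating with a kernel whose Native Space does not contain $f$. For a kernel $\Psi$, with kernel matrix $A_\Psi$ and interpolant $P_X^\Psi$, and for the data $y=(f(x_i))_i$, define
\begin{equation*}
\mathcal E(\Psi)=\tau_k(\Psi)\,\|P_X^\Psi[f]\|_\Psi^2=\tau_k(\Psi)\ y^TA_\Psi^{-1}y .
\end{equation*}
This number depends on $f$ only through the data.

\begin{cor}[Selection after sampling]
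Let the rule be that of Theorem \ref{th:main}, with $2k$ in place of $k$ and $\eta=1/2$. Let $\mathcal K$ be any family of strictly positive definite radial kernels, and suppose that $\Psi$ minimizes $\mathcal E$ on $\mathcal K$. Then
\begin{equation*}
\|f-P_X^\Psi[f]\|_{\LO}^2\leqslant2\inf\left\{\tau_k(\Phi)\|f\|_\Phi^2:\ \Phi\in\mathcal K,\ f\in\ns\right\}.
\end{equation*}
\end{cor}
\begin{pf}
Let $\Phi\in\mathcal K$ with $f\in\ns$, and put $\Theta=\Phi/\tau_k(\Phi)+\Psi/\tau_k(\Psi)$. By \eqref{eq:tails}, $\tau_{2k}(\Theta)\leqslant1$. The function $v=f-P_X^\Psi[f]$ vanishes on $X$, so \eqref{eq:main} for $\Theta$ and \eqref{eq:sum} give
\begin{equation*}
\|v\|_{\LO}^2\leqslant\|v\|_\Theta^2\leqslant\tau_k(\Phi)\|f\|_\Phi^2+\mathcal E(\Psi).
\end{equation*}
It remains to note that $\mathcal E(\Psi)\leqslant\mathcal E(\Phi)\leqslant\tau_k(\Phi)\|f\|_\Phi^2$.
\end{pf}

\chapter{Lower bounds}\label{ch:lower}
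For one kernel $O(k)$ nodes are enough \cite{DKU}. We show that this fails for all radial kernels together. We do so with functions $f$ that vanish on $X$. Since $f$ and $-f$ have the same data, the bounds apply to every choice of weights and every reconstruction method.

\section{Nodes in a boundary layer}
In this section and the next one $\Omega$ is the unit ball of $\Rn$.

\begin{prop}\label{pr:layer}
There are constants $0<a<b$, $c_1,c_2\in(0,1)$ and $k_0$, depending only on $n$, with the following property. Let $k\geqslant k_0$ and let $K,m$ be integers with
\begin{equation*}
5\log k\leqslant K\leqslant m/4,\qquad Km^{n-1}\leqslant c_2k .
\end{equation*}
Let $X\subset\Omega$ have at most $k^2$ points, fewer than $c_1Km^{n-1}$ of which lie in the layer
\begin{equation*}
\mathcal L=\{x:\ aK/m\leqslant1-|x|^2\leqslant bK/m\}.
\end{equation*}
Then there are a strictly positive definite radial kernel $\Phi$ and a nonzero $f\in\ns$ which vanishes on $X$ and satisfies $\|f\|_{\LO}^2\geqslant e^K\,\tau_k(\Phi)\,\|f\|_\Phi^2$.
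\end{prop}
\begin{pf}
\textit{Step 1: polynomials concentrated in $\mathcal L$.}
Let $Y$ run through real homogeneous harmonic polynomials that form an orthonormal basis of $L_2(S^{n-1})$. Write $t=1-|x|^2$ and $t_0=K/m\leqslant1/4$. Let $V$ be the space of the polynomials
\begin{equation*}
g=\sum_{m\leqslant\deg Y<2m}g_Y,\qquad g_Y(x)=t^Kp_Y(t)\,Y(x),\quad\deg p_Y<K .
\end{equation*}
The terms $g_Y$ are orthogonal in $\LO$, and $\dim V\geqslant c_1Km^{n-1}$.

Let $l=\deg Y$. For $t_0\leqslant t\leqslant2t_0$ we have $|x|^l\geqslant(1-2t_0)^m\geqslant e^{-4K}$. A polynomial of degree less than $K$ satisfies $\|p\|_{L_\infty(I)}\leqslant K|I|^{-1/2}\|p\|_{L_2(I)}$ on any interval $I$. Hence
\begin{equation*}
t_0^K\max_{[t_0,2t_0]}|p_Y|\leqslant C\sqrt{Km}\,e^{4K}\|g_Y\|_{\LO}.
\end{equation*}
At $t=ut_0$, $u\geqslant0$, Chebyshev's inequality bounds $|p_Y(t)|$ by $(6+4u)^K\max_{[t_0,2t_0]}|p_Y|$, and $|x|^l\leqslant e^{-Ku/2}$. Therefore, for $x=|x|\theta$,
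\begin{equation*}
|g_Y(x)|\leqslant C\sqrt{Km}\,\left[e^4u(6+4u)e^{-u/2}\right]^K|Y(\theta)|\,\|g_Y\|_{\LO}.
\end{equation*}
Choose $a,b$ so that the bracket is at most $e^{-1}$ for $u\notin[a,b]$. Since $\sum_{\deg Y<2m}Y(\theta)^2\leqslant Cm^{n-1}$, we obtain
\begin{equation*}
g(x)^2\leqslant CKm^ne^{-2K}\|g\|_{\LO}^2\qquad\forall g\in V,\ \forall x\in\Omega\setminus\mathcal L .
\end{equation*}
By the assumption on $X$ there is $g\in V$ with $\|g\|_{\LO}=1$ that vanishes on $X\cap\mathcal L$. As $Km^n\leqslant k^2$ and $e^K\geqslant k^5$,
\begin{equation}\label{eq:small}
\sum_{x\in X}g(x)^2\leqslant Ck^4e^{-2K}\leqslant Ce^{-K}/k .
\end{equation}

\medskip\noindent\textit{Step 2: a flat kernel adapted to $g$.}
For $\omega>0$ and $l=\deg Y$, the Funk-Hecke formula and the power series of the Bessel functions give
\begin{equation*}
F_{Y,\omega}(x):=\im^{-l}\int_{S^{n-1}}e^{\im\omega x\cdot\theta}Y(\theta)\,d\theta=Y(x)\sum_{j\geqslant0}c_{l,j}\,\omega^{l+2j}|x|^{2j},
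\end{equation*}
with real coefficients $c_{l,j}\neq0$. These functions are an orthonormal basis of the Native Space of $\kappa(\omega(x-y))$. Consider the radial kernel
\begin{equation*}
\Psi_\varepsilon(x,y)=\sum_{s=1}^{2K}\kappa(s\varepsilon(x-y)),\qquad\varepsilon\to0 ,
\end{equation*}
where $k$, $K$, $m$, $X$ and $g$ stay fixed in the limit.

The polynomial $g$ is a combination of terms $|x|^{2j}Y(x)$ with $j<2K$ and $l+2j\leqslant3m$. For each of them we solve the Vandermonde system $\sum_{s=1}^{2K}d_ss^{l+2i}=\delta_{ij}/c_{l,j}$, $0\leqslant i<2K$. Then $\varepsilon^{-l-2j}\sum_sd_sF_{Y,s\varepsilon}$ converges to $|x|^{2j}Y$ uniformly on $\Omega$. In view of \eqref{eq:sum}, there are functions $g_\varepsilon\to g$, uniformly on $\Omega$, with
\begin{equation*}
\|g_\varepsilon\|_{\Psi_\varepsilon}^2=O(\varepsilon^{-6m}).
\end{equation*}

On the other hand $\Psi_\varepsilon(x,y)=\sum_s\sum_YF_{Y,s\varepsilon}(x)F_{Y,s\varepsilon}(y)$. The terms with $\deg Y\leqslant3m$ form a kernel of rank at most $CKm^{n-1}$, which is at most $k$ if $c_2$ is small. The sum $\sum_{\deg Y>3m}F_{Y,\omega}(x)^2$ is the squared distance in $L_2(S^{n-1})$ of $e^{\im\omega x\cdot\theta}$ from the polynomials of degree $3m$, so it is $O(\omega^{6m+2})$. By \eqref{eq:tails},
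\begin{equation*}
\sum_{j>k}\lambda_j(\Psi_\varepsilon)=O(\varepsilon^{6m+2}).
\end{equation*}

\medskip\noindent\textit{Step 3: correction at the nodes.}
Let $G$ be a Gaussian kernel with $G(x,x)=1$, so narrow that its matrix on $X$ has no eigenvalue below $1/2$. Put
\begin{equation*}
\Phi=\varepsilon^{-6m-1}\Psi_\varepsilon+G,\qquad f=g_\varepsilon-P_X^G[g_\varepsilon].
\end{equation*}
Then $f$ vanishes on $X$, and $\|P_X^G[g_\varepsilon]\|_G^2\leqslant2\sum_{x\in X}g_\varepsilon(x)^2$. For small $\varepsilon$, Step 2 together with \eqref{eq:sum}, \eqref{eq:tails} and \eqref{eq:small} gives
\begin{equation*}
k\,\tau_k(\Phi)\leqslant|\Omega|+1,\qquad\|f\|_\Phi^2\leqslant Ce^{-K}/k .
\end{equation*}
The $G$-norm dominates the uniform norm, so $\|f\|_{\LO}\geqslant1/2$ for large $k$ and small $\varepsilon$. The statement follows if $k_0$ is large enough.
\end{pf}

\section{The number of nodes}
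\begin{theorem}[A logarithm is necessary]\label{th:lower}
Let $\Omega$ be the unit ball of $\Rn$, $n\geqslant2$. There is $c>0$ such that, for all large $k$ and every $X\subset\Omega$ with at most $c\,k\log k$ points, there are a strictly positive definite radial kernel $\Phi$ and a nonzero $f\in\ns$, vanishing on $X$, with
\begin{equation*}
\|f\|_{\LO}^2\geqslant\exp\big(k^{1/(4n)}\big)\,\tau_k(\Phi)\,\|f\|_\Phi^2 .
\end{equation*}
In particular, for fixed $\eta\leqslant1/2$ and large $k$, the least number of nodes of a rule that satisfies \eqref{eq:main} for all radial kernels lies between $c\,k\log k$ and $C_\eta\,k\log^7k$.
\end{theorem}
\begin{pf}
Fix an integer $B>b/a$, and consider
\begin{equation*}
K_i=B^i\lceil k^{1/(4n)}\rceil,\qquad m_i=\big\lfloor(c_2k/K_i)^{1/(n-1)}\big\rfloor
\end{equation*}
for all $i\geqslant0$ with $K_i\leqslant k^{1/(2n)}$. For large $k$ there are at least $c'\log k$ such pairs. They satisfy the conditions of Proposition \ref{pr:layer}, and $c_1K_im_i^{n-1}\geqslant c'k$. The ratio $K_i/m_i$ grows at least by the factor $B$ at each step, so the layers are disjoint. If $c<c'^2$, one of them contains fewer than $c'k$ nodes, and the Proposition applies. The upper bound is Theorem \ref{th:main} with $q=1$.
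\end{pf}

\begin{cor}[Gaussian product rules]
Let $\Omega$ be the unit disk, and let $X$ be a polar product grid whose radii are the Gauss-Legendre nodes of $[0,1]$. If $k$ is large and $X$ has at most $c\,k^{3/2}/\log k$ points, then for some strictly positive definite radial kernel there is a nonzero $f\in\ns$, vanishing on $X$, with $\|f\|_{\LO}^2\geqslant k^5\tau_k\|f\|_\Phi^2$.
\end{cor}
\begin{pf}
The fraction of the Gauss-Legendre nodes that lie in $[1-t,1]$ is at most $C\sqrt t$. Take $K=\lceil5\log k\rceil$ and $m=\lfloor c_2k/K\rfloor$. If $X$ has $N$ points, the layer contains at most $CN\log k/\sqrt k$ of them. For small $c$ this is less than $c_1Km$, and Proposition \ref{pr:layer} applies.
\end{pf}

\section{The role of the hypotheses}
In the next two remarks $\Omega$ is arbitrary, $X$ is any set of $N\geqslant1$ points, and $G$ is a narrow Gaussian as in Step 3 above.

\begin{remark}[The term $\tau_k$ is needed]
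Let $\Phi=1+G$ and $f=1-P_X^G[1]$. Then $f$ vanishes on $X$, $\|f\|_\Phi^2\leqslant3N$ and $\tau_k\leqslant|\Omega|/k$. As the width of $G$ tends to zero, $\|f\|_{\LO}^2\to|\Omega|$ and $\lambda_2\to0$. So the squared interpolation error is eventually at least $\frac k{6N}\tau_k\|f\|_\Phi^2$, while $\lambda_2$ is arbitrarily small.
\end{remark}

\begin{remark}[Rotations are needed]
By Dirichlet's approximation theorem, for each $\varepsilon>0$ there is $\omega>1/\varepsilon$ such that $g(x)=\sin(\omega\,e_1\cdot x)$ satisfies $|g|\leqslant\varepsilon$ on $X$. Let $\Phi(x,y)=\varepsilon^{-1}\cos(\omega\,e_1\cdot(x-y))+G(x,y)$ and $f=g-P_X^G[g]$. As $\varepsilon\to0$ we have $\|f\|_\Phi\to0$ and $\|f\|_{\LO}^2\to|\Omega|/2$, while $\tau_k\leqslant|\Omega|/k$ for $k\geqslant2$. Hence no finite rule satisfies \eqref{eq:main} for all translation invariant kernels. On the line this kernel is radial, so Theorem \ref{th:main} is false for $n=1$.
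\end{remark}

\chapter{Conclusions and further work}
On admissible domains in dimension at least two, the cubature rule behind the weighted SVD basis can be fixed before the kernel. With a number of nodes that is linear in $k$ up to logarithms, the discrete eigenvalues and the truncated approximant match the continuous ones, up to a relative error of order $\eta$ and an absolute error of order $\eta\tau_k$, for all radial kernels and all shape parameters.
\\\\
The exponent of the logarithm is not determined: on the ball it lies between $1$ and $7$. We also do not know whether Theorem \ref{th:main} holds on all Lipschitz domains, or on all convex bodies when $n\geqslant3$.
\\\\
Our nodes are random, and a deterministic construction with moderate constants would be needed to compete in practice with the Gaussian rules used in \cite{Santin}. Finally, all estimates refer to exact arithmetic and to the $L_2$ norm. The effect of rounding on the smallest singular values, and sharp uniform bounds up to the boundary, are not covered.

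\end{document}
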